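# Bounded inverse optimal value problem on minimum spanning tree under weighted $l_\infty$ norm in $O(m\,\alpha(m,n))$ time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bounded inverse optimal value problem on minimum spanning tree under weighted $l_\infty$ norm. The input is a connected network with $n$ vertices and $m$ edges, a spanning tree $T^0$ and a number $K$. The edge weights must be changed within given bounds so that $T^0$ becomes a minimum spanning tree of weight $K$, and the largest weighted change must be as small as possible. The best bounds known to us are $O(m^2\log n)$ for this problem and $O(mn)$ under the unit norm. We give a deterministic, strongly polynomial algorithm with running time $O(m\,\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function and arithmetic operations have unit cost. Under the unit norm, with or without bounds, we obtain $O(m)$ time by using a recent linear-time algorithm for minimum spanning forests. A small example illustrates the solution.

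**Keywords** Minimum spanning tree · Weighted $l_\infty$ norm · Inverse optimal value problem · Prune and search · Strongly polynomial time algorithm

## 1 Introduction

Minimum spanning trees are a basic model in network design, and their inverse problems ask how cheaply the data can be adjusted to support a design that is already chosen. Throughout, $G=(V,E,\boldsymbol w)$ is a connected undirected loopless network with $n\ge2$ vertices, edges $e_1,\dots,e_m$ and real weights $w_1,\dots,w_m$. We write $\Gamma$ for its set of spanning trees. Every edge $e_i$ also has a cost $c_i>0$ and bounds $l_i\le w_i\le u_i$, where $l_i=-\infty$ and $u_i=+\infty$ are allowed.

In the bounded inverse optimal value problem on minimum spanning tree under weighted $l_\infty$ norm (denoted by $\mathbf{BIOVMST}_\infty$), a tree $T^0\in\Gamma$ and a real number $K$ are given. We seek a weight vector $\bar{\boldsymbol w}$ within the bounds such that

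1. $T^0$ has weight $K$ under $\bar{\boldsymbol w}$;
2. no spanning tree is lighter than $T^0$ under $\bar{\boldsymbol w}$;
3. the largest modification cost of an edge is as small as possible.

This gives the model

$$
\begin{aligned}
\min_{\bar{\boldsymbol w}}\ &\max_{e_i\in E}c_i|\bar w_i-w_i|\\
\text{s.t. }&\sum_{e_i\in T^0}\bar w_i=K,\\
&\sum_{e_j\in T}\bar w_j\ge K,\qquad T\in\Gamma,\\
&l_i\le\bar w_i\le u_i,\qquad e_i\in E.
\end{aligned}\tag{1.1}
$$

For instance, an operator may want an existing backbone $T^0$ to be a cheapest way of connecting its sites, at a contracted total price $K$. The bounds and costs describe how far and how easily each link can be repriced.

Zhang, Guan and Zhang [19] studied the case of unit costs and no bounds, and solved it in $O(mn)$ time. Zhang et al. [18] obtained the same running time with lower bounds. Jia et al. [11] treated the general problem (1.1). They gave an $O(m^2n)$ algorithm and improved it to $O(m^2\log n)$ by binary search. These are also the bounds reported in the recent account [20], and we know of no better ones. Under the bottleneck Hamming distance, Wang et al. [17] gave an $O(mn\log m)$ algorithm.

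If the value $K$ is not prescribed, one obtains the inverse minimum spanning tree problem. Under the unit $l_\infty$ norm, it was solved in $O(n^2)$ time by Sokkalingam et al. [15] and in $O(m\log n)$ time by Hochbaum [10]. Eppstein [6] showed how to make a given tree optimal in expected linear time when the weights are linear functions of a fixed number of parameters. In these problems each optimality condition compares two edges. Prescribing $K$ adds a condition on a sum of $n-1$ lower envelopes, and this is the main difficulty in (1.1).

We prove two results.

1. For arbitrary positive costs and arbitrary bounds, (1.1) can be solved deterministically in $O(m\,\alpha(m,n))$ time (Theorem 13). This is within a factor $O(\alpha(m,n))$ of the time needed to read the input. It is linear, for example, when $m\ge n\log^*n$.
2. If the costs take a fixed number of distinct values, (1.1) reduces to a constant number of sensitivity analyses of $T^0$. With the recent linear-time minimum spanning forest algorithm stated in [9], this gives deterministic $O(m)$ time (Theorem 14). The problems of [18, 19] are special cases.

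The first result is our main contribution, and it does not depend on [9]. It uses several known tools: the pairing argument of Megiddo [12] and Dyer [5], tree clusters in the style of Frederickson [7], the path decompositions of Chazelle [4] and of Alon and Schieber [2], and Pettie's sensitivity analysis [13]. The splitting of paths into local and nonlocal pieces also appears in [13]. Making the decision procedure cheaper as a search proceeds is an idea found, for example, in Frederickson and Zhou [8]. Our additional step concerns critical values that are known only implicitly: we compute their medians by solving smaller instances of one common root-finding problem.

We work on a random access machine with unit-cost arithmetic and comparisons. For the function $\alpha$ of Tarjan [16], we use three standard facts: $\alpha(m,n)\ge1$ is nonincreasing in $m$; $\alpha(n):=\alpha(n,n)$ is nondecreasing; and doubling either argument changes $\alpha$ by $O(1)$. Inside $O(\cdot)$, $\log x$ means $\log_2(2+x)$.

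Section 2 characterizes the optimal value and develops the properties we need. Section 3 contains the algorithms and their analysis. Section 4 works through an example, and Sect. 5 concludes.

## 2 Properties of an optimal solution of the problem $\mathbf{BIOVMST}_\infty$

In this section we describe the optimal value through three monotone functions. We then place these functions in a class suited to recursion.

As in [19], for $e_j\notin T^0$ let $P_j$ be the path of $T^0$ between the ends of $e_j$, and for $e_i\in T^0$ let $\Omega_i=\{e_j\notin T^0\mid e_i\in P_j\}$.

**Lemma 1** [1] *The tree $T^0$ is a minimum spanning tree under $\bar{\boldsymbol w}$ exactly when $\bar w_i\le\bar w_j$ for all $e_i\in T^0$ and $e_j\in\Omega_i$.*

For $\lambda\ge0$, put

$$
L_i(\lambda)=\max\{l_i,\ w_i-\lambda/c_i\},\qquad U_i(\lambda)=\min\{u_i,\ w_i+\lambda/c_i\}.
$$

For $e_i\in T^0$, put $g_i(\lambda)=\min\{U_j(\lambda)\mid e_j\in\Omega_i\cup\{e_i\}\}$. Define

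$$
\begin{aligned}
F_1(\lambda)&=K-\sum_{e_i\in T^0}L_i(\lambda),\qquad\qquad F_2(\lambda)=\sum_{e_i\in T^0}g_i(\lambda)-K,\\
F_3(\lambda)&=\sum_{e_i\in T^0}\min\{g_i(\lambda)-w_i+\lambda/c_i,\,0\}+\sum_{e_i\in T^0,\ l_i>-\infty}\min\{g_i(\lambda)-l_i,\,0\}.
\end{aligned}\tag{2.1}
$$

These functions are continuous and nondecreasing. Let $\lambda_k$ be the least $\lambda\ge0$ with $F_k(\lambda)\ge0$, or $+\infty$ if there is none. The following elementary theorem extends the three-threshold description in [19] to costs and bounds.

**Theorem 2** *Let $\lambda^*=\max\{\lambda_1,\lambda_2,\lambda_3\}$. Problem (1.1) is feasible if and only if $\lambda^*<+\infty$. In that case its optimal value is $\lambda^*$, and an optimal solution is*

$$
w_i^*=\begin{cases}(1-\rho)L_i(\lambda^*)+\rho\,g_i(\lambda^*),&e_i\in T^0,\\ U_i(\lambda^*),&e_i\notin T^0,\end{cases}
\qquad \rho=\frac{F_1(\lambda^*)}{F_1(\lambda^*)+F_2(\lambda^*)},\tag{2.2}
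$$

*where $\rho=0$ if the denominator vanishes.*

*Proof* A vector $\bar{\boldsymbol w}$ respects the bounds and has cost at most $\lambda$ exactly when $L_i(\lambda)\le\bar w_i\le U_i(\lambda)$ for all $i$. Also, $F_3(\lambda)\ge0$ exactly when $L_i(\lambda)\le g_i(\lambda)$ for all $e_i\in T^0$.

Let $\bar{\boldsymbol w}$ be feasible with cost $\lambda$. Lemma 1 gives $L_i(\lambda)\le\bar w_i\le g_i(\lambda)$ on $T^0$. Thus $F_3(\lambda)\ge0$, and summing over $T^0$ gives $F_1(\lambda),F_2(\lambda)\ge0$. Hence $\lambda\ge\lambda^*$.

Conversely, let $\lambda^*$ be finite. All three functions are nonnegative at $\lambda^*$. So $0\le\rho\le1$, and $L_i(\lambda^*)\le w_i^*\le g_i(\lambda^*)$ on $T^0$. Therefore $\boldsymbol w^*$ respects the bounds, has cost at most $\lambda^*$, and satisfies the condition of Lemma 1. The weight of $T^0$ is $K-F_1(\lambda^*)+\rho\,(F_1(\lambda^*)+F_2(\lambda^*))=K$. □

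### 2.1 Reduction to envelope systems

A *strip* on a tree $T$ is an affine function of $\lambda$ together with a nonempty path of $T$, given by its two ends. The strip *covers* the edges of that path. The *envelope* $f_e$ of an edge $e$ is the pointwise minimum of the functions of the strips covering $e$, or $+\infty$ if there are none. A finite envelope is concave. Its right derivative $f_e'$ is a nonincreasing, right-continuous step function.

A *test* is a pair $(e,D)$, where $e$ is a covered edge and $D$ is a half-line $(-\infty,\sigma]$ or $(-\infty,\sigma)$. It *holds* at $\lambda$ if $f_e'(\lambda)\in D$.

An *envelope system* $S$ consists of

- a tree with finite families of strips and tests;
- an integer multiplicity $\mu_e\ge0$ for each edge, with $\mu_e=0$ if $e$ is uncovered;
- an affine function $A$;
- an interval $I=[a,b)$ with $-\infty<a<b\le+\infty$.

We require that

$$
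\Phi(\lambda)=A(\lambda)+\sum_{e:\ \mu_e>0}\mu_ef_e(\lambda)+\#\{\text{tests that hold at }\lambda\}\tag{2.3}
$$

be nondecreasing on $I$. The *root* of $S$ is $\min(\{\lambda\in I\mid\Phi(\lambda)\ge0\}\cup\{b\})$, which exists because $\Phi$ is right-continuous. The *size* of $S$ is its total number of edges, strips and tests.

Since $I$ is half-open, two envelopes that agree on $I$ also have the same right derivative at every point of $I$. We use this without further mention. Tests will be needed only in the recursion.

**Lemma 3** *Each of $\lambda_1,\lambda_2,\lambda_3$ is the root of a system with $\Theta(n)$ edges, $O(m)$ strips and no tests. These systems can be built in $O(m)$ time.*

*Proof* We take $I=[0,+\infty)$ and arrange that $\Phi=F_k$. Strips whose function would be an infinite constant are omitted.

For $F_1$, use $T^0$ with multiplicities one and $A=K$. Put the functions $-l_i$ and $-w_i+\lambda/c_i$ on each single edge $e_i$.

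For $F_2$, use $T^0$ with multiplicities one and $A=-K$. For each $e_j\in E$, put the functions $u_j$ and $w_j+\lambda/c_j$ on the path of $T^0$ between the ends of $e_j$.

For $F_3$, start from the tree and strips for $F_2$ and subdivide each $e_i$ into two edges. On the first, add the function $w_i-\lambda/c_i$ and use multiplicity one. On the second, add $l_i$ and use multiplicity one if $l_i$ is finite, and use multiplicity zero otherwise. Let $A$ be minus the sum of the added functions. Since $\min\{g,h\}-h=\min\{g-h,0\}$, we get $\Phi=F_3$. □

### 2.2 Properties of envelope systems

We first state two known results. The first is the tree-edge part of minimum spanning tree sensitivity analysis, with each path viewed as a non-tree edge.

**Lemma 4** [13, Theorem 2] *Let a tree with $p\ge1$ edges and $q$ of its paths be given, each path with a key from a totally ordered set. In deterministic time $O((p+q)\log\alpha(p+q,p))$, one can find for every edge a path of least key containing it, or report that there is none.*

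We call one application of Lemma 4 a *sweep*. If a strip with function $h$ and slope $h'$ gets the lexicographic key $(h(x),h')$, a sweep yields all values $f_e(x)$ and $f_e'(x)$, and hence $\Phi(x)$. The key $(h(b),-h')$ yields the slopes of the envelopes immediately to the left of $b$. When $b=+\infty$, the key $h'$ does the same. A sweep of a system of size $N$ takes $O(N\log\alpha(N))$ time.

The second result is the data structure for semigroup products along tree paths. The canonical paths are those whose products are stored.

**Lemma 5** [2, 4] *There is an absolute integer constant $\gamma\ge1$ with the following property. Given a tree with $p\ge1$ edges and an integer $M\ge p$, one can construct at most $\gamma M$ canonical paths in $O(M)$ time. Any path, given by its ends, can then be written as a union of $O(\alpha(M,p))$ canonical paths in $O(\alpha(M,p))$ time.*

To *probe* $S$ at $x\in(a,b)$ means to evaluate $\Phi(x)$, and then to set $b:=x$ if $\Phi(x)\ge0$ and $a:=x$ otherwise. The symbol $I$ always denotes the current interval.

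**Lemma 6** *A probe preserves the root. Given a multiset of $t\ge1$ numbers in $(a,b)$, a probe at its $\lceil t/2\rceil$-th smallest member leaves at most $t/2$ of them in the interior of the new interval.*

*Proof* If $\Phi(x)\ge0$, the root is at most $x$, and both intervals give the same root. If $\Phi(x)<0$, then $\Phi<0$ on $[a,x]$, so this part is irrelevant. For the second claim, at most $t/2$ members lie strictly on either side of the chosen one. □

The median of an explicit multiset can be found in linear time [3]. The *crossing point* of two nonparallel affine functions is the argument at which they agree. Two affine functions with no crossing point in $(a,b)$ are *comparable on $I$*: one is at most the other throughout $I$, and evaluating them at an interior point tells which.

**Lemma 7** *Let $S$ be a system, and let $T^*$ be a tree with $p\ge1$ edges carrying $q$ strips. Let $M\ge p$ be an integer and $k=\alpha(M,p)$. With $O(\log(kq/M))$ probes of $S$ and $O(kq+M)$ further time, the $q$ strips can be replaced by at most $2\gamma M$ strips that give the same envelopes on the resulting interval $I$.*

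*Proof* Use Lemma 5 to replace each strip by $O(k)$ strips with the same function on canonical paths. This changes no envelope.

Suppose that $t>2\gamma M$ strips remain. Pair up strips with the same canonical path, leaving at most one unpaired per path. There are at least $(t-\gamma M)/2\ge t/4$ pairs. If some pairs have their crossing point in $(a,b)$, probe at the median of these points. By Lemma 6, at least half of all pairs are now comparable on $I$. Delete the larger member of each such pair.

This round takes $O(t)$ time besides the probe, preserves the envelopes on $I$, and deletes at least $t/8$ strips. Initially $t=O(kq)$, so the bounds follow. □

Next we divide the tree into small parts.

**Lemma 8** *Let $S$ have size $N\ge s$, where $s\ge2$ is an integer. In $O(N)$ time one can construct a system of size $O(N)$ with the same function $\Phi$ and at most one test per edge. One can also construct a vertex set $X$ and a partition of its edges into $O(N/s)$ subtrees, called clusters, with the following properties. All implied constants are independent of $s$.*

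1. *A cluster has at most $s$ edges and contains one or two vertices of $X$. Different clusters meet only in $X$.*
2. *If a cluster contains two vertices of $X$, call the path between them its spine. Replacing each spine by one edge and discarding all other edges gives a tree $T^*$ on $X$.*
3. *Each strip is split into at most one long piece, whose path is a union of spines, and at most two local pieces, each inside one cluster. A cluster receives at most $s$ local pieces.*

*Proof* Subdivide each edge that has several tests, so that every part gets one test. One part keeps the multiplicity, and the others get zero. Then replace each vertex $v$ by a path having one vertex for each edge incident with $v$ and one for each strip ending at $v$. Attach those edges and strip ends to their own vertices. The new edges get multiplicity zero and no tests.

The function $\Phi$ is unchanged. The new tree has at most $2N$ vertices and maximum degree at most three, and each vertex is an end of at most one strip.

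Root this tree and process it bottom-up. Mark a vertex if it and the descendants joined to it through unmarked vertices number at least $s$, counting only unmarked descendants. The sets counted for different marks are disjoint, so there are at most $2N/s$ marks. Mark the root too. Finally, mark each vertex that has marks in at least two child subtrees. This at most doubles the number of marks and closes the marked set $X$ under lowest common ancestors.

Each component of unmarked vertices has fewer than $s$ vertices and one marked neighbour above it. It has at most one marked neighbour below it, since the lowest common ancestor of two such neighbours would lie in the component. Each component, with its incident edges, forms a cluster. Each edge with both ends in $X$ forms a cluster by itself. There are at most $3|X|$ clusters, and (1) holds. The path between two vertices of $X$ is a concatenation of spines, which gives (2).

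A strip with both ends in one unmarked component is a single local piece. Split any other strip at the first and last vertices of $X$ on its path. These can be found in constant time with preorder and postorder numbers. Indeed, from an unmarked end, the path leaves its component through the lower marked neighbour if the other end lies in the subtree of that neighbour, and through the upper one otherwise. Each local piece contains an unmarked end of its strip. So a cluster receives at most $s$ of them, and (3) holds. □

We identify a cluster $C$ that has a spine with the corresponding edge of $T^*$, and we view the long pieces as strips on $T^*$. Let $f_C$ be their envelope at $C$, and put $f_C=+\infty$ if $C$ has no spine. Let $h_e$ be the minimum of the local pieces covering $e$. For an edge $e$ of $C$,

$$
f_e=\begin{cases}\min\{h_e,f_C\},&e\text{ on the spine of }C,\\ h_e,&\text{otherwise.}\end{cases}\tag{2.4}
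$$

The set of points of $I$ at which a test holds has the form $[\tau,b)$ with $a\le\tau\le b$. We call $\tau$ its *switching point*. The test is *open* if $a<\tau<b$. Otherwise it is *settled*, and its truth value is constant on $I$. A test is open exactly when it fails at $a$ and holds immediately to the left of $b$, so two sweeps identify all open tests.

The next lemma shows that two settled tests suffice to compare an affine function with an envelope, however many breakpoints the envelope has.

**Lemma 9** *Let $f$ be a finite envelope, let $h$ be affine with slope $\sigma$, and put $\varphi=\min\{f,h\}$. Suppose that each of the statements $\varphi'(\lambda)\le\sigma$ and $\varphi'(\lambda)<\sigma$ has a constant truth value on $I$. If $\varphi(a)=h(a)$ and $\varphi'(a)=\sigma$, then $h\le f$ on $I$. Otherwise $f\le h$ on $I$.*

*Proof* The sign of $\varphi'-\sigma$ is constant on $I$. Suppose first that it is nonzero. If $h(\lambda)<f(\lambda)$ for some $\lambda\in I$, then $\varphi=h$ near $\lambda$ and $\varphi'(\lambda)=\sigma$, a contradiction. So $f\le h$ on $I$.

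If the sign is zero, then $\varphi-h$ is constant on $I$. When this constant is zero, $h\le f$ on $I$. When it is negative, $f=\varphi<h$ on $I$. □

## 3 An algorithm for the problem $\mathbf{BIOVMST}_\infty$

In this section we show how to compute the root of any envelope system. We then apply the method under the weighted norm, and finally treat the unit norm.

### 3.1 An algorithm for the root of an envelope system

The idea is to narrow $I$ until almost every cluster can be replaced by a much smaller one. Local pieces are easy to order, since their crossing points are explicit. By (2.4) we must also compare them with $f_C$, which is not known explicitly. We therefore select a few representatives in each cluster and express their comparisons with $f_C$ as tests in a small auxiliary system. The median switching point of those tests is itself a root, so a recursive call finds it.

Let $d\ge2$ be an absolute integer constant, to be fixed in the proof of Theorem 12, and put $s=d^2$.

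---

**Algorithm 1** $\mathrm{Root}(S)$

**Input:** An envelope system $S$ of size $N$.

**Output:** The root of $S$.

**Step 0.** If $N\le d^3$, probe at crossing points of pairs of strips until none lies in $(a,b)$. Now $\Phi$ is affine on $I$. Compute the root directly and return it.

**Step 1.** Apply Lemma 8. Let $p$ be the number of edges of $T^*$.

**Step 2.** If $p\ge1$, apply Lemma 7 to the long pieces with $M=\max\{p,\lceil N/s\rceil\}$. Call the resulting strips the *long strips*.

**Step 3.** For each pair of local pieces in a common cluster, list their crossing point, if any. Probe at medians until at most $N/d^3$ entries remain in $(a,b)$. Declare a cluster *bad* if it owns a remaining entry. In every other cluster the local pieces are pairwise comparable, so on $I$ each $h_e$ is one affine function or $+\infty$.

**Step 4.** For each cluster $C$ that is not bad and has finite $f_C$, form two lists:

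- its spine edges with finite $h_e$, in nondecreasing order of $h_e$ on $I$;
- the tests on its spine, with their half-lines in nondecreasing order by inclusion.

Select the entries in positions $d,2d,\dots$ of each list.

Construct $S_{\rm aux}$ from $T^*$ and the long strips, with all multiplicities zero, as follows. Subdivide each such edge $C$ into one main edge and one further edge for every selected entry of the first list. On the main edge, put a test for each selected half-line. On the edge for a selected entry $e$, put a single-edge strip with the affine function $h_e$, and tests with half-lines $(-\infty,h_e']$ and $(-\infty,h_e')$.

**Step 5.** While the number $t$ of open tests of $S_{\rm aux}$ exceeds $N/d^3$:

- form $S'$ from $S_{\rm aux}$ by keeping only the open tests and taking $A=-\lceil t/2\rceil$ and a copy of the current $I$;
- compute $x:=\mathrm{Root}(S')$ and probe $S$ at $x$.

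Then also declare bad every cluster that owns an open test of $S_{\rm aux}$. The remaining clusters are *good*.

**Step 6.** Construct the system $S''$ of Lemma 11 and return $\mathrm{Root}(S'')$.

---

In the next two lemmas, the constants in the size bounds are independent of $d$.

**Lemma 10** *The system $S_{\rm aux}$ has size $O(N/d)$, and each $S'$ is an envelope system. If the recursive call returns the root of $S'$, the following probe leaves at most $t/2$ open tests.*

*Proof* There are $O(N/d^2)$ clusters and $O(N/d^2)$ long strips. Each list has at most $d^2$ entries, of which at most $d$ are selected. So each edge of $T^*$ contributes at most $d+1$ edges, $d$ strips and $3d$ tests. This gives the size bound.

All tested edges are covered. The function (2.3) of $S'$ is the number of switching points that are at most $\lambda$, minus $\lceil t/2\rceil$. It is nondecreasing, and its root is the $\lceil t/2\rceil$-th smallest switching point, which lies in $(a,b)$. After the probe, a test is open only if its switching point lies in the interior of the new interval. Lemma 6 completes the proof. □

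**Lemma 11** *After Step 5, one sweep and $O(N)$ further time suffice to construct a system $S''$ of size $O(N/d)$ on the current interval $I$ whose function (2.3) equals $\Phi$ on $I$.*

*Proof* Let $C$ be a good cluster with finite $f_C$. All its tests in $S_{\rm aux}$ are settled. Perform one sweep of $S_{\rm aux}$ at $a$, common to all clusters.

Consider the first list. The auxiliary edge for a selected entry $e$ has envelope $\min\{h_e,f_C\}$. Lemma 9 therefore classifies $e$ either as *low*, with $h_e\le f_C$ on $I$, or as *high*, with $f_C\le h_e$ on $I$. Let $i$ be the position of the last selected low entry, with $i=0$ if there is none. Every entry in a position at most $i$ satisfies $h_e\le f_C$. The entry in position $i+d$, if it exists, is high, so it and all later entries satisfy $f_C\le h_e$. At most $d-1$ entries remain undetermined.

Consider the second list. Each selected half-line contains $f_C'(\lambda)$ either for all $\lambda\in I$ or for none. Let $i$ be the position of the last selected half-line of the latter kind, with $i=0$ if there is none. By inclusion, the half-lines in positions at most $i$ never contain $f_C'$ on $I$, and those in positions at least $i+d$ always do. Again at most $d-1$ entries remain undetermined.

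Call a spine edge *exceptional* if it or its test is an undetermined entry. There are at most $2d-2$ exceptional edges in $C$. A good cluster with $f_C=+\infty$ has none. By (2.4), we can assign every nonexceptional edge $e$ of a good cluster to one of two cases.

**Case 1** $f_e=h_e$ on $I$. This case takes the edges off the spine, all edges when $f_C=+\infty$, and the spine edges found to satisfy $h_e\le f_C$. If $h_e=+\infty$, the edge contributes nothing to $\Phi$. Otherwise $\mu_ef_e$ is affine on $I$, and the test on $e$, if any, has a known constant truth value.

**Case 2** $f_e=f_C$ on $I$, with $f_C$ finite. This case takes the other nonexceptional edges, for which $h_e=+\infty$ or $f_C\le h_e$ was found. The test on $e$, if any, has a constant truth value known from the second list.

We now build $S''$. Keep $X$ and the long strips, whose ends lie in $X$. Keep each bad cluster with its local pieces, multiplicities and tests. Treat each good cluster $C$ as follows.

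1. Add to $A$ the terms $\mu_eh_e$ of its covered edges in Case 1. Also add the number of tests on its nonexceptional edges that hold on $I$.
2. If $C$ has no spine, delete it except for its vertex in $X$.
3. If $C$ has a spine, replace $C$ by a path between its two vertices in $X$, consisting of the exceptional edges and one extra edge. An exceptional edge keeps its multiplicity and test, and gets a single-edge strip $h_e$ if $h_e$ is finite. The extra edge gets the total multiplicity of the edges in Case 2.

On $I$, every retained edge has its old envelope, and the extra edge of $C$ has envelope $f_C$. Hence (2.3) is unchanged on $I$. Moreover, an uncovered edge still has multiplicity zero and no test, so $S''$ is an envelope system.

Steps 3 and 5 produce at most $2N/d^3$ bad clusters, each of size at most $3d^2$. Each of the $O(N/d^2)$ good clusters contributes size $O(d)$, and there are $O(N/d^2)$ long strips. The total size is $O(N/d)$. □

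**Theorem 12** *For a suitable absolute constant $d$, Algorithm 1 computes the root of an envelope system of size $N\ge1$ in deterministic time $O(N\alpha(N))$.*

*Proof* By Lemmas 10 and 11, there is a constant $\beta\ge1$, independent of $d$, such that $S_{\rm aux}$ and $S''$ have size at most $\beta N/d$. Fix $d$ so large that

$$
\frac{\beta}{d}\left(\lceil\log_2(\beta d^2)\rceil+1\right)\le\frac12.\tag{3.1}
$$

We prove correctness by induction on $N$. At the end of the probes in Step 0, every finite envelope is affine on $I$ and every test is settled, so that step is correct. In the other steps, all recursive calls are made on smaller systems and hence return the correct roots. By Lemma 10, Step 5 ends after at most $\lceil\log_2(\beta d^2)\rceil$ iterations. Probes preserve the root by Lemma 6, and so does the passage to $S''$ by Lemma 11.

We next bound the work outside the recursive calls, with $d$ now a constant.

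- Step 1 takes $O(N)$ time.
- In Step 2 there are at most $N$ long pieces, $M\ge N/s$, and $\alpha(M,p)\le\alpha(p)=O(\alpha(N))$. The step takes $O(N\alpha(N))$ time plus $O(\log\alpha(N))$ probes. These probes cost $O(N\log^2\alpha(N))=O(N\alpha(N))$ in total.
- Step 3 lists $O(Ns)=O(N)$ points and makes $O(\log d)=O(1)$ probes.
- Steps 4–6 take $O(N)$ time and $O(1)$ sweeps, including those used by probes. Sorting within a cluster takes constant time.

Thus this work is $O(N\alpha(N))$. By (3.1), the systems in the recursive calls have total size at most $N/2$. The total size at depth $j$ of the recursion is therefore at most $N/2^j$. Summing over $j$ gives the bound. □

### 3.2 An algorithm for the problem $\mathbf{BIOVMST}_\infty$ under weighted $l_\infty$ norm

Theorem 12 already solves (1.1) in $O(m\alpha(m))$ time. To benefit from the density of $G$, we first reduce the number of strips to $O(n)$.

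---

**Algorithm 2** Solve the problem $\mathbf{BIOVMST}_\infty$.

**Input:** The network $G$, the vectors $\boldsymbol c,\boldsymbol l,\boldsymbol u$, the tree $T^0$ and the number $K$.

**Output:** The optimal value and an optimal solution, or a report of infeasibility.

**Step 1.** Build the systems $S_1,S_2,S_3$ of Lemma 3.

**Step 2.** For $k=1,2,3$, let $p$ be the number of edges of $S_k$. While $S_k$ has $q>4\gamma p$ strips, apply Lemma 7 to its own tree and strips with $M=\lfloor q/(4\gamma)\rfloor$. Then set $\lambda_k:=\mathrm{Root}(S_k)$.

**Step 3.** Set $\lambda^*:=\max\{\lambda_1,\lambda_2,\lambda_3\}$. If $\lambda^*=+\infty$, report infeasibility. Otherwise compute all $g_i(\lambda^*)$ by a sweep on the original data, and output $\lambda^*$ and the vector (2.2).

---

**Theorem 13** *For arbitrary costs $c_i>0$ and bounds $l_i\le w_i\le u_i$, Algorithm 2 finds an optimal solution of (1.1), or detects infeasibility, in deterministic time $O(m\,\alpha(m,n))$. The algorithm is strongly polynomial.*

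*Proof* By Lemmas 6 and 7, the loop in Step 2 preserves the root. Correctness then follows from Lemma 3 and Theorems 2 and 12.

Consider an iteration of that loop with $q$ strips. We have $p=\Theta(n)$ and $p\le M=\Theta(q)$. The iteration takes $O(q\,\alpha(q,n))$ time plus $O(\log\alpha(q,n))$ probes, each of cost $O(q\log\alpha(q,n))$. Its total cost is thus $O(q\,\alpha(q,n))$, and it leaves at most $2\gamma M\le q/2$ strips.

So iteration $j$ starts with $q_j=O(m/2^j)$ strips. Since $\alpha(q_j,n)\le\alpha(m,n)+O(\log(m/q_j))$ and $q_j\log(m/q_j)=O(\sqrt{mq_j})$, the loop costs

$$
O\Big(\sum_j q_j\,\alpha(m,n)+\sum_j\sqrt{mq_j}\Big)=O(m\,\alpha(m,n)).
$$

The remaining system has size $O(n)$. By Theorem 12, its root is found in time

$$
O(n\alpha(n))=O\big(n\,\alpha(m,n)+n\log(m/n)\big)=O(m\,\alpha(m,n)).
$$

Steps 1 and 3 are within the same bound.

It remains to bound the numbers that occur. Every strip carries one of the affine functions of Lemma 3. Every probe is made at a crossing point of two of them, because the switching point of an open test is a breakpoint of an envelope. Every function $A$ is a combination of these functions, $K$ and $1$, with polynomially bounded integer coefficients. The multiplicities are also polynomially bounded. For rational input, all numbers computed therefore have polynomial encoding length. □

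### 3.3 An algorithm for the problem $\mathbf{BIOVMST}_\infty$ under unit $l_\infty$ norm

When there are few distinct costs, the envelopes can be written down and no recursion is needed. To make a sweep linear, we use two further results.

First, Pettie [13, Sect. 2.2] reduces the task of Lemma 4, with linear overhead, to minimum spanning forest computations on graphs of linear total size.

Second, a minimum spanning forest can be found deterministically in linear time using only comparisons of weights. This recent result combines the algorithm of Pettie and Ramachandran [14] with a 2026 decision-tree bound of Khanna, Putterman and Song; see the preprint [9, Lemma 3.3 and Sect. 22.1]. We use it only for the last assertion below.

**Theorem 14** *Suppose that the costs take a fixed number of distinct values, as they do under the unit norm. Then (1.1) can be solved with $O(1)$ sweeps on $T^0$ and $O(m)$ further time. With the linear-time minimum spanning forest algorithm just cited, the total time is deterministic $O(m)$.*

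*Proof* The strips for $F_2$ in Lemma 3 have $O(1)$ distinct slopes. For each slope, sweep the strips of that slope with their intercepts as keys. This expresses every $g_i$ as a minimum of $O(1)$ explicit affine functions. By (2.1), each $F_k$ is then a sum of $O(n)$ explicit terms with $O(1)$ breakpoints each.

Starting from $I=[0,+\infty)$, keep the terms that have a breakpoint in $(a,b)$, and collect all others in one affine function. If $t$ breakpoints remain, a probe at their median takes $O(t)$ time and leaves at most $t/2$. After $O(n)$ time in total, $F_k$ is affine on $I$ and $\lambda_k$ can be read off. Formula (2.2) takes $O(m)$ time. The two results above make each sweep linear. □

## 4 A computational example of $\mathbf{BIOVMST}_\infty$ problem

The following example shows that each of the three thresholds can determine the optimum. It is small enough that Algorithm 1 stops in Step 0.

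**Example 1** Let $T^0$ be the path with edges $e_1=v_1v_2$, $e_2=v_2v_3$ and $e_3=v_3v_4$, and let $e_4=v_1v_3$ and $e_5=v_2v_4$. Take $\boldsymbol w=(4,5,3,2,4)$, $\boldsymbol c=(1,1,1,\frac12,2)$, and $l_i=0$, $u_i=8$ for all $i$. For $\lambda\ge0$,

$$
g_1=\min\{2+2\lambda,\,4+\lambda,\,8\},\quad g_2=\min\{2+2\lambda,\,4+\tfrac\lambda2,\,8\},\quad g_3=\min\{3+\lambda,\,4+\tfrac\lambda2,\,8\}.
$$

Their sum has the successive pieces $7+5\lambda$, $9+\frac72\lambda$, $12+2\lambda$, $16+\lambda$ and $24$, with breakpoints $\frac43,2,4,8$. The sum $L_1+L_2+L_3$ equals $12-3\lambda$ for $\lambda\le3$. Also $\lambda_3=1$, which is forced by $5-\lambda\le2+2\lambda$.

1. If $K=6$, then $\lambda_1=2$ and $\lambda_2=0$. Hence $\lambda^*=2$, $\rho=0$ and $\boldsymbol w^*=(2,3,1,6,5)$.
2. If $K=10$, then $\lambda_1=\frac23$ and $\lambda_2=\frac35$. Hence $\lambda^*=1$, $\rho=\frac13$ and $\boldsymbol w^*=(\frac{10}3,4,\frac83,4,\frac92)$.
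3. If $K=18$, then $\lambda_1=0$ and $\lambda_2=3$. Hence $\lambda^*=3$, $\rho=1$ and $\boldsymbol w^*=(7,\frac{11}2,\frac{11}2,8,\frac{11}2)$.
4. If $K=25$, then $\lambda_2=+\infty$ and the problem is infeasible.

## 5 Conclusions and further research

We have reduced the running time for the bounded inverse optimal value problem on minimum spanning tree under weighted $l_\infty$ norm from $O(m^2\log n)$ to $O(m\,\alpha(m,n))$. Under the unit norm, linear-time minimum spanning forests lead to $O(m)$ in place of $O(mn)$. The constant $d$ in Algorithm 1 is large, and we make no claim about practical performance.

We have not obtained linear time for arbitrary costs on sparse networks. Once sweeps are linear, the only remaining superlinear step is the reduction of strips in Lemma 7, and it would be interesting to know whether its factor $\alpha$ can be avoided. Another question is whether the recursive selection of switching points applies to inverse optimal value problems on other matroids.
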